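# Improved Ratios for α-Greedy under Partial Feedback, Exact on Unique-Path Networks for 1/2 ≤ α < 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** The α-Greedy policy of Yuan and Tang selects seeds while earlier cascades are still spreading. Under the independent cascade model with uniform costs, they proved the approximation ratio $R(\alpha)=\alpha(1-e^{-1/\alpha})$. For every $0<\alpha<1$ we replace it by $R(\alpha')$ with an explicit $\alpha'>\alpha$, without changing the policy. Our main result concerns *unique-path networks*, in which any two non-source nodes are joined by at most one directed path and sources are attached arbitrarily. On this class we determine the exact ratio for $1/2\le\alpha<1$. We also show that, for each fixed $\alpha<1$, the policy needs $\Theta(B/\epsilon^2)$ seeds in the worst case on this class to reach a $1-\epsilon$ fraction of the adaptive optimum with $B$ seeds. On undirected networks we obtain a larger $\alpha'$. On general directed networks our gain is strict but numerically very small.

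## 1. Introduction

Influence maximization was introduced by Domingos and Richardson (2001) and formulated as a submodular optimization problem by Kempe et al. (2003). If each cascade is observed to its end before the next seed is chosen, greedy selection achieves a $1-1/e$ fraction of the adaptive optimum (Golovin and Krause 2011).

Such waiting can be slow. Yuan and Tang (2016) therefore proposed α-Greedy, which selects a seed as soon as the nodes with positive activation probability have average activation probability at least $\alpha$. Their main theorem gives the ratio
$$R(\alpha)=\alpha(1-e^{-1/\alpha}).$$
Its proof concedes all of these nodes to the optimal policy at no cost.

We show that covering these nodes has a cost, and on unique-path networks we compute it. Put
$$\delta(\alpha)=2\int_0^1\theta\,(1-\alpha)^{1+\frac1{1-\theta}}\,d\theta .$$
The function $R$ is strictly increasing. For uniform costs and $0<\alpha<1$, we prove the following.

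1. **Unique-path networks.** The ratio is at least $R\big(\alpha/(1-\delta(\alpha))\big)$, and this is exact for $1/2\le\alpha<1$. Moreover, $\lceil 3B/(2\epsilon^2)\rceil$ seeds reach a $1-\epsilon$ fraction of the optimum with $B$ seeds, and the exponent 2 is optimal for this policy (Theorems 1–3).
2. **Undirected networks.** The ratio is at least $R(1/(2-\alpha))$ for $\alpha\ge1/2$, and at least $R(4\alpha/(1+4\alpha))$ for $\alpha\le1/2$ (Theorem 4).
3. **General networks.** The ratio exceeds $R(\alpha)$ by a positive amount that depends only on $\alpha$ (Theorem 5).

The table gives numerical values, rounded down. The entry 0.333 comes from Corollary 1(b).

| $\alpha$ | 0.1 | 0.3 | 0.5 | 0.7 |
|---|---|---|---|---|
| Yuan and Tang | 0.099 | 0.289 | 0.432 | 0.532 |
| Unique-path networks | 0.333 | 0.350 | 0.453 (tight) | 0.537 (tight) |
| Undirected networks | 0.277 | 0.458 | 0.517 | 0.559 |

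We do not determine the exact ratio on general networks, where our gain is too small to appear in this table.

### 1.1. Related Work

One line of work studies greedy policies with incomplete feedback. Besides Yuan and Tang (2016), it includes Peng and Chen (2019) on myopic feedback and Tong and Wang (2019), whose bound depends on a parameter of the instance.

A second line studies the adaptivity gap under full feedback (Chen and Peng 2019, D'Angelo et al. 2023). The closest work is de Azevedo and Hennebelle (2026). They bound the gap by $O(\log n/\log\log n)$ in general, by $5\sqrt B$ on undirected graphs and by 2 on bi-directed forests. They also prove a lower bound of $(3+\sqrt5)/2$.

Several devices below also appear in their paper: the node-by-node comparison, the grouping of seeds by a threshold, and the sampling step in Lemma 7. Our selector nodes serve the same purpose as their reduction from sampling gaps to adaptivity gaps. Our decoy nodes follow the standard bad example for greedy coverage, and the recursion in Lemma 4 is in the spirit of Lyons (1992).

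## 2. Network Model and Diffusion Process

### 2.1. Independent Cascade Model

A network is a finite directed graph $G=(V,E)$ in which each edge $e$ is independently *live* with probability $p_e$ and otherwise *blocked*. We write $S\to U$ if a live path, possibly of length zero, leads from $S$ to $U$. We write $S\to_A U$ if some such path avoids the node set $A$. The cascade of $S$ is $C(S)=\{u:S\to u\}$.

**Definition 1.** A *source* is a node without incoming edges. A network is *unique-path* if for all non-source nodes $v,u$ there is at most one simple directed path from $v$ to $u$. It is *undirected* if $p_{uv}=p_{vu}$ for all $u,v$.

Arborescences and bi-directed forests are unique-path. They remain so when we add sources, such as advertising channels, with arbitrary outgoing edges.

We use two correlation inequalities.

- **Harris (1960).** Under a product measure, an increasing event and a decreasing event are nonpositively correlated.
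- **BHK** (van den Berg et al. 2006, Theorem 3.2). Conditional on $S\not\to U$, any two bounded increasing functions of $C(S)$ are nonnegatively correlated. Their statement has a single starting node; ours follows by joining a new node to $S$ by edges of probability one.

### 2.2. The Feedback Model

Diffusion advances one step per slot. An observation $\psi$ records the states of the edges revealed so far, all of which leave active nodes. Given the history, the other edges keep their independent laws. The conditional law is therefore again an independent cascade model on $G$, with probability 0 or 1 on the observed edges.

## 3. Problem Formulation

All nodes have unit cost. Let $f(\pi)$ be the expected final cascade size of a policy $\pi$, and let $\pi^*$ be an optimal policy with $B$ seeds. We may assume that $\pi^*$ waits for each cascade to finish, since it can then reconstruct any earlier observation. As in Yuan and Tang (2016), activation probabilities are available exactly.

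## 4. α-Greedy Adaptive Policy with Partial Feedback

### 4.1. Policy Description

Let $S$ be the current seed set. Conditional on the history, define
$$q_u=\Pr[S\to u],\qquad F=\sum_u q_u,\qquad O=\{u:q_u=0\},$$
$$d_{vu}=\Pr[v\to u,\ S\not\to u].$$
The policy tests the condition
$$F\ge\alpha\,|V\setminus O|. \tag{1}$$
If (1) holds, it selects a node attaining $\Delta=\max_v\sum_u d_{vu}$. Otherwise it waits one slot. Each selection is a *round*. We write $\pi^\alpha_\ell$ for the policy with $\ell$ rounds, and $\pi^\alpha=\pi^\alpha_B$.

### 4.2. Performance Analysis

Fix a round and work under the conditional law. Run $\pi^*$ from the beginning on the same realization, and let $S^*$ be its seed set. Put
$$x_v=\Pr[v\in S^*],\qquad a_u=\Pr[S^*\to u],\qquad F^*=\sum_u a_u,\qquad D_u=\sum_v x_vd_{vu}.$$
Since $\sum_v x_v\le B$,
$$B\Delta\ge\sum_u D_u. \tag{2}$$
We begin with two lemmas that hold on every network.

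**Lemma 1.** *Let $\kappa:(0,1)\to[1,\infty)$ be measurable, and suppose that in every round*
$$B\Delta\ge\int_0^1(F^*-\kappa(b)F)^+\,db .$$
*Put $H(y)=\int_0^1(1-\kappa(b)y)^+db$, and let $g'=H(g)$ with $g(0)=0$. Then $f(\pi^\alpha_\ell)\ge g(\ell/B)f(\pi^*)$. In particular, $\kappa\equiv1/\alpha'$ gives $f(\pi^\alpha)\ge R(\alpha')f(\pi^*)$.*

*Proof:* Let $g_i=f(\pi^\alpha_i)/f(\pi^*)$. In round $i+1$ we have $\mathbb EF=f(\pi^\alpha_i)$ and $\mathbb EF^*=f(\pi^*)$. Jensen's inequality gives $g_{i+1}-g_i\ge H(g_i)/B$.

The solution $g$ never exceeds the first zero of $H$, so we may assume that $g_\ell$ is below this zero. Since $H$ is nonincreasing, $\int_{g_i}^{g_{i+1}}dy/H(y)\ge1/B$ for $i<\ell$. Summing gives $g_\ell\ge g(\ell/B)$. □

A *route* to $u$ is a simple directed path ending at $u$. Its *survival probability* is
$$\sigma(P)=\Pr[C(S)\text{ contains no node of }P].$$
This equals the probability of $S\not\to u$ when the edges of $P$ are forced to be live.

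**Lemma 2.** *Let $m_u(b)$ be the probability that some route $P$ to $u$ with $\sigma(P)\le b$ is live. Then*
$$D_u\ge\int_0^1(a_u-m_u(b))^+\,db .$$
*In particular, $D_u\ge a_u$ for $u\in O$.*

*Proof:* Let $Y_v$ be the largest survival probability of a live route from $v$ to $u$, or 0 if there is none.

The event $\{v\to u,\ S\not\to u\}$ occurs exactly when a live route from $v$ avoids $C(S)$. Given $C(S)=C$, the edges leaving $V\setminus C$ keep their laws. We may therefore replace $C(S)$ by an independent copy, which gives $d_{vu}\ge\mathbb EY_v$.

Suppose that $\pi^*$ selects $v$ when its active set is $A\not\ni u$. Every live route to $u$ avoids $A$, and $\pi^*$ has observed no edge leaving $V\setminus A$. Hence the conditional expectation of $Y_v$ is at most $\mathbb EY_v\le d_{vu}$.

Let $Y^*$ be the value of $Y_v$ for the first seed of $\pi^*$ that reaches $u$, or 0 if none does. Summing over selections gives $\mathbb EY^*\le D_u$. Also $\Pr[Y^*>b]\ge a_u-m_u(b)$, and integration proves the bound.

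If $q_u=0$, every route that can be live has $\sigma=1$, so $m_u(b)=0$ for $b<1$. □

## 5. Unique-Path Networks

### 5.1. Performance Analysis

For $0<b<1$ define
$$h_b(z)=z^{1/(1-\sqrt{b/z})}\quad(b<z\le1),\qquad h_b(z)=0\quad(0\le z\le b).$$
Two preparatory lemmas lead to Theorem 1.

**Lemma 3.** *The function $h_b$ is convex on $[0,1]$.*

*Proof:* For $z>b$ put $Q=-\ln z$, $k=1/(1-\sqrt b\,e^{Q/2})$ and $J=kQ$, so that $h_b=e^{-J}$. With primes denoting derivatives in $Q$, we have $k'=k(k-1)/2$ and $k''=k'(k-\frac12)$. Thus
$$\frac{z^2}{h_b}\frac{d^2h_b}{dz^2}=J'^2-J'-J''=Qk'\big(k-\tfrac12\big)+Q^2k'^2\ge0 .$$
Finally, $h_b\ge0$ and $h_b(z)\to0$ as $z\downarrow b$, so the extension by zero is convex. □

**Lemma 4.** *On a unique-path network, $m_u(b)\le1-h_b(1-q_u)$.*

*Proof:* The routes to $u$ form a rooted tree, in which the parent of a route is obtained by deleting its first node. The second node of a route is not a source, so a route is determined by its first edge. Hence distinct tree edges correspond to distinct network edges and are independent. Mark the routes that start in $S$.

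It suffices to prove the following for any finite rooted tree with independent edges and marked vertices. Let $z$ be the probability that no marked vertex is joined to the root. Let $\sigma(P)$ be the same probability when the path from $P$ to the root is forced to be live. Then, with probability at least $h_b(z)$, no vertex with $\sigma(P)\le b$ is joined to the root.

We use induction on the tree. We may assume $z>b$. Then the root is unmarked and has $\sigma=z>b$.

Let child $i$ have edge probability $p_i$, and define $z_i$ and $\sigma_i$ within its subtree. With $y_i=1-p_i+p_iz_i$ we have $z=\prod_i y_i$. A vertex $P$ of subtree $i$ has $\sigma(P)=\sigma_i(P)z/y_i$. So $\sigma(P)\le b$ exactly when $\sigma_i(P)\le b_i$, where $b_i=by_i/z<1$.

By independence, induction, Lemma 3 and $h_{b_i}(1)=1$, the required probability is at least
$$\prod_i\big(1-p_i+p_ih_{b_i}(z_i)\big)\ge\prod_i h_{b_i}(y_i)=\prod_i y_i^{1/(1-\sqrt{b/z})}=h_b(z).$$
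The empty product covers a root without children. □

Define
$$\kappa_\alpha(b)=\frac{1-h_b(1-\alpha)}{\alpha}\quad(0<\alpha\le1),\qquad \kappa_0(b)=\frac1{1-\sqrt b}.$$

**Theorem 1.** *On a unique-path network, for every $\alpha\in[0,1]$ and every $\ell$,*
$$f(\pi^\alpha_\ell)\ge g_\alpha(\ell/B)\,f(\pi^*),$$
*where $g_\alpha(0)=0$ and $g_\alpha'=\int_0^1(1-\kappa_\alpha(b)g_\alpha)^+db$.*

*Proof:* The function $\phi(q)=1-h_b(1-q)$ is concave with $\phi(0)=0$. Hence $\phi(q)/q$ is nonincreasing, and its limit at zero is $\kappa_0(b)$.

Let $N=|V\setminus O|$. If $N>0$, then Lemma 4, Jensen's inequality and (1) give
$$\sum_u m_u(b)\le N\phi(F/N)\le\kappa_\alpha(b)F .$$
If $N=0$, the sum is zero. By (2) and Lemma 2, the hypothesis of Lemma 1 holds with $\kappa=\kappa_\alpha$. □

The bound of Yuan and Tang corresponds to replacing $\kappa_\alpha(b)$ by the upper bound $1/\alpha$.

**Corollary 1.** *On a unique-path network the following hold.*

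*(a) For $0<\alpha<1$, $f(\pi^\alpha)\ge R\big(\alpha/(1-\delta(\alpha))\big)f(\pi^*)$.*

*(b) For every $\alpha\in[0,1]$, $f(\pi^\alpha)\ge g_0(1)f(\pi^*)$, where*
$$\int_0^{g_0(1)}\frac{dy}{1-y^2+2y\ln y}=1 .$$
*Numerically, $g_0(1)\approx0.333$.*

*(c) For every $\alpha\in[0,1]$, $f(\pi^\alpha_\ell)\ge(1-\epsilon)f(\pi^*)$ whenever $\ell\ge3B/(2\epsilon^2)$.*

*Proof:* The substitution $b=(1-\alpha)\theta^2$ gives $\int_0^1\kappa_\alpha=(1-\delta(\alpha))/\alpha$. Dropping the positive part in the equation for $g_\alpha$ proves (a).

For (b) and (c), use $\kappa_\alpha\le\kappa_0$ and
$$\int_0^1(1-\kappa_0(b)y)^+db=\int_y^1(1-y/s)^2ds=1-y^2+2y\ln y .$$
The middle expression is at least $(1-y)^3/3$. Hence $1-g_0(t)\le(1+2t/3)^{-1/2}$. □

### 5.2. Matching Instances

**The gadget.** Take $k$ complete binary trees of depth $h$, with edges of probability $1/2$ directed toward the top. Join the $k$ tops to a common *root* by edges of probability one. *Level $j$* consists of the nodes of depth $j$ in all $k$ trees.

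Let $\rho_0=1$ and $\rho_{j+1}=\rho_j-\rho_j^2/4$. Since $1/\rho_{j+1}=1/\rho_j+1/(4-\rho_j)$, we have $j\rho_j\to4$. Level $j$ reaches the root with probability
$$c_j=1-(1-\rho_j)^k .$$
Put $c_{h+1}=0$.

Suppose that all of level $h$ is seeded. A further seed at level $j$ helps only if its path is live and no sibling along that path activates its parent. The other $k-1$ trees must also fail. Since $1-\rho_i/2\le(\rho_{i+1}/\rho_i)^2$, this seed raises the activation probability of the root by at most $2^{-j}s_j$, where
$$s_j=(\rho_h/\rho_{h-j})^2(1-\rho_h)^{k-1}. \tag{3}$$

A *sweep* visits the nodes of levels $h,h-1,\dots,0$ in turn, with full feedback. It seeds a node only if its path to the root contains no active node. Such a seed at level $j$ reaches the root with probability exactly $2^{-j}$. After level $j$, the root is active exactly when level $j$ reaches it. So the expected number of seeds at level $j$ is
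$$n_j=2^j(c_j-c_{j+1}).$$

**The network.** Take $M$ copies of the gadget, divided into groups of sizes $\mu_iM$. Attach $W$ private nodes to each root by edges of probability one, and measure influence in units of $MW$. We take $M$ large after fixing all other parameters except $W$, and then take $W$ large. Rounding, the count of the remaining nodes, and the gain of any seed inside a single copy are then negligible.

Fix $\eta>0$. Consider every node set that has, for all $i$ and $j$, at most $(1+\eta)\mu_iMn_j/B$ nodes of level $j$ in group $i$. For each such set add a source, called a *selector*, with edges of probability one to that set. The network is unique-path.

**Lemma 5.** *If $B$ is large enough in terms of the gadget and $\eta$, then $B$ adaptively chosen selectors complete all sweeps with probability tending to one as $M\to\infty$.*

*Proof:* Let a sweep visit $L$ nodes, and take $B>L$ with $B/(B-L)<1+\eta$. Split each group into $B-L$ equal batches. The copies of batch $t$ visit their $s$-th node in round $t+s-1$.

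In each round, at most one batch of a group is at any given position of the sweep. The number of level-$j$ seeds requested by group $i$ is therefore a sum of independent indicators with mean at most $\mu_iMn_j/(B-L)$. By the law of large numbers, with probability tending to one, the requests of every round form the target set of a selector. □

**Theorem 2.** *Let $0<\alpha<1$ and $\alpha'=\alpha/(1-\delta(\alpha))$. If $R(\alpha')<\alpha$, then the infimum of $f(\pi^\alpha)/f(\pi^*)$ over unique-path networks and budgets is exactly $R(\alpha')$. The condition holds for all $1/2\le\alpha<1$.*

*Proof:* Corollary 1(a) gives the lower bound. For the upper bound, let $k$ be the least integer with $c_h>\alpha$, and put $\delta_h=\sum_j(c_j-c_{j+1})s_j$.

We first take limits as $h\to\infty$. Clearly $c_h\to\alpha$. Let $J$ be a random level with $\Pr[J\ge j]=c_j$, and let $\Theta=1-J/h$. From $j\rho_j\to4$ we get
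$$\Pr[\Theta>\theta]\to(1-\alpha)^{1/(1-\theta)}\qquad(0<\theta<1),$$
and $s_j-(1-\alpha)(1-j/h)^2\to0$ uniformly in $j$. Hence $\delta_h=\mathbb Es_J\to\delta(\alpha)$.

Set $y_0=0$, and for $i=1,\dots,B$ set
$$\mu_i=\frac{(1+2\eta)\big(1-(1-\delta_h)y_{i-1}\big)}{c_hB},\qquad y_i=y_{i-1}+\mu_i .$$
For large $B$ the $\mu_i$ are positive and strictly decreasing, and
$$c_hy_B=\frac{c_h}{1-\delta_h}\left[1-\Big(1-\frac{(1+2\eta)(1-\delta_h)}{c_hB}\Big)^{B}\right].$$
This is arbitrarily close to $R(\alpha')$ when $\eta$ is small, $h$ is large and then $B$ is large. Since $R(\alpha')<\alpha$, we have $y_B<1$, and the remaining copies form one more group.

For each $i\le B$ add a source, called *decoy $i$*, with edges of probability one to level $h$ of every copy in group $i$.

Suppose that α-Greedy has selected decoys $1,\dots,i-1$ without waiting. Every root outside $O$ has activation probability $c_h>\alpha$, so (1) holds. Decoy $i$ gains $c_h\mu_i$, and later decoys gain less. By (3) and $\sum_j2^{-j}n_j=1$, a selector gains at most
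$$\frac{1+\eta}{B}\,(1-y_{i-1}+\delta_hy_{i-1})<c_h\mu_i .$$
So the policy selects decoy $i$. Its final value is $c_hy_B$, while the optimum tends to one by Lemma 5.

Finally, $R(\alpha')<\alpha$ is equivalent to $\delta(\alpha)<e^{-1/\alpha'}$. For $\alpha\ge1/2$, the inequality $e^{-x}\le1/(ex)$ gives
$$\delta(\alpha)\le\int_0^1\theta\,2^{-1/(1-\theta)}d\theta\le\frac1{6e\ln2}<e^{-2}<e^{-1/\alpha'}.\qquad\square$$

**Theorem 3.** *For each $\alpha\in[0,1)$ there is $c>0$ with the following property. For all sufficiently small $\epsilon$, some unique-path network and budget $B$ satisfy $f(\pi^\alpha_\ell)<(1-\epsilon)f(\pi^*)$ for all $\ell\le cB/\epsilon^2$.*

*Proof:* Take $k=h$, $\eta=1$ and a single group. Let the selectors address only level $h-1$, with $B-1$ in place of $B$. Add one decoy that activates level $h$ in every copy, together with private nodes of total influence $1/(1-\alpha)$.

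An adaptive policy can select the decoy and then sweep level $h-1$, by the proof of Lemma 5. Its gain over the decoy tends to $\gamma=c_{h-1}-c_h$, and
$$\gamma\ge h(\rho_{h-1}-\rho_h)(1-\rho_{h-1})^{h-1}=\Omega(1/h).$$

The α-Greedy policy selects the decoy first. The decoy's private nodes keep (1) true, so it never waits. By (3), each selector then gains at most $2\gamma s_{h-1}/(B-1)=O(\gamma/(h^2B))$. For a small absolute constant $c'$, a total of $c'h^2B$ seeds therefore gains less than $\gamma/2$ over the decoy.

The total influence is at most $1+1/(1-\alpha)$, so the relative loss is $\Omega((1-\alpha)/h)$. Take $h$ to be a sufficiently small constant times $(1-\alpha)/\epsilon$. □

## 6. Undirected Networks

**Theorem 4.** *On an undirected network with $0<\alpha<1$, we have $f(\pi^\alpha)\ge R(\alpha')f(\pi^*)$, where $\alpha'=1/(2-\alpha)$ for $\alpha\ge1/2$ and $\alpha'=4\alpha/(1+4\alpha)$ for $\alpha\le1/2$.*

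*Proof:* Fix a round. If $\Delta=0$, every $q_u$ equals one and the hypothesis of Lemma 1 is trivial. Assume $\Delta>0$ and let $C=C(S)$.

Given $C$, the edges between nodes outside $C$ keep their symmetric laws. Of two opposite edges, only the one leaving the endpoint activated first can matter. We may therefore represent each pair by one undirected edge. For $u\notin C$ let $K_u$ be its live component outside $C$. Then $\mathbb E[|K_u|;\,u\notin C]\le\Delta$.

No node outside $O$ can reach $O$. Lemma 2 therefore gives $\sum_{u\in O}a_u\le\Delta\sum_{v\in O}x_v$.

By symmetry, no node of $O$ can reach a node outside $O\cup C$. A seed outside $O$ adds at most one component $K$ to $C$, and $|K|\le\Delta+(|K|-\Delta)^+$. Summing over all components outside $O\cup C$ gives
$$F^*\le B\Delta+F+\sum_{u\notin O}\mathbb E\big[(1-\Delta/|K_u|)^+;\,u\notin C\big].$$

For $0\le\lambda\le1/2$ and $s>0$ we have $(1-1/s)^+\le1-2\lambda+\lambda^2s$. Each summand is thus at most $(1-2\lambda)(1-q_u)+\lambda^2$. By (1),
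$$F^*\le B\Delta+\big(2\lambda+(1-\lambda)^2/\alpha\big)F .$$
Take $\lambda=\min\{1-\alpha,1/2\}$ and apply Lemma 1. □

## 7. General Networks

Here the routes to a node need not form a tree of independent edges, so we condition on one edge at a time. Let $U$ be a target set, and let $e=(w,u)$ have probability $p$, with $u\in U$ and $w\notin U$.

- *Instance 0* is $G-e$ with target $U$.
- *Instance 1* is $G-e$ with target $U\cup\{w\}$.

They describe reachability of $U$ when $e$ is blocked and live, respectively. Subscripts 0 and 1 refer to these instances.

A *search* selects distinct seeds with full feedback, possibly at random. It succeeds and stops when a cascade meets $U$, and it may stop earlier. Let $v_t$ be its $t$-th seed and $A_t$ the active set just before that selection. For a fixed set $S$, put
$$q=\Pr[S\to U],\qquad r(v,A)=\Pr[v\to_AU],\qquad b(v,A)=\Pr[v\to_AU,\ S\to U].$$
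The success probability is $a=\mathbb E\sum_tr(v_t,A_t)$. Define $Z=\mathbb E\sum_tb(v_t,A_t)$.

**Lemma 6.** *For $0<\epsilon\le1$, every search satisfies $Z\le\epsilon a+25q/\epsilon$.*

*Proof:* Let $\theta=\epsilon/10$ and $\Pi(q)=\frac52(q/\theta)-(q/\theta)^2$. Set $\Phi(q)=\Pi(q)$ for $q\le\theta/2$ and $\Phi(q)=1$ otherwise. Then $\Phi(q)\le25q/\epsilon$. We prove that $Y:=Z-\epsilon a\le\Phi(q)$ for all $\epsilon$, by induction on the number of edges.

Since $Y\le1$, we may assume $q<\theta/2$. If no edge enters $U$ from outside, then $q=Z=0$. Otherwise choose $e$ as above.

In both instances, run the search as if $e$ were blocked. In instance 1 it also stops when $w$ becomes active. Let $\xi=q_1-q_0$, so that $q=q_0+p\xi$. Let $\nu$ be the probability that, in instance 0, some cascade activates $w$ and misses $U$. Call a seed *early* if $w\notin A_t$ and *late* otherwise. All events below refer to $G-e$.

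*First estimate.* Conditioning on $C(S)$ shows that
$$\Pr[v\to_AU,\ S\to w,\ S\not\to U]\le\xi\,r_0(v,A). \tag{4}$$
Early seeds have the same law in all three searches. For them, $r$ and $b$ are the $p$-mixtures of their values in the two instances.

Late seeds occur with $1-p$ times their probability in instance 0. For them $r=r_0$, and $b\le b_0+p\xi r_0$ by (4). Their total success probability in instance 0 is at most $\nu$. Hence
$$Y\le pY_1+(1-p)Y_0+p(1-p)\xi\nu. \tag{5}$$

*Second estimate.* Fix an early pair $(v,A)$ and define
$$K=\{y:y\to_AU\},\qquad \mathcal N=\{v\to_Aw,\ v\not\to_AU\},\qquad \mathcal I=\{S\cap K=\emptyset,\ S\to_Kw\}.$$
Then $r_1-r_0=\Pr[\mathcal N]$, and the expected sum of these probabilities over early seeds is $\nu$. By (4),
$$b_1-b_0\le\xi r_0+\Pr[\mathcal N\cap\mathcal I]+\Pr[\mathcal N\setminus\mathcal I,\ S\to U\cup\{w\}]. \tag{6}$$

On the last event, let $P$ be the first live path from $v$ to $w$ avoiding $A$, in a fixed order of paths. This path avoids $K$. Because $\mathcal I$ fails, some live path leads from $S$ to $K$ without meeting $P$, and it continues to $U$ inside $K$.

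Given that $P$ is live, the event that $P$ is first and $v\not\to_AU$ is decreasing. The event that $S$ reaches $U$ while avoiding $P$ is increasing and has probability at most $q_0$. By Harris's inequality, the last term of (6) is at most $q_0\Pr[\mathcal N]$.

The middle term equals $\mathbb E[b^K(v,A);\,S\cap K=\emptyset]$. Here $b^K$ is computed in $G-e-K$ with target $w$, and is zero if $v$ or $w$ lies in $K$.

Let $K^*$ be the set of nodes that reach $U$ in the realization on which the search runs. Given a history with active set $A$, the set $K^*$ has the law of $K$. So the middle terms sum to
$$\mathbb E\Big[\sum_{t\text{ early}}b^{K^*}(v_t,A_t);\ S\cap K^*=\emptyset\Big].$$

Now condition on $K^*\not\ni w$. Edges entering $K^*$ are blocked, and edges outside it keep their laws. The early seeds, stopped before any seed in $K^*$, thus form a search for $w$ in $G-e-K^*$. Its success probability averages to $\nu$. Its value of $q$, multiplied by the indicator of $S\cap K^*=\emptyset$, averages to $\xi$. By induction with $\epsilon/2$, the middle terms sum to at most $5\theta\nu+5\xi/\theta$.

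The early seeds alone form a search in instance 0. They contribute at most $\Phi(q_0)$ and succeed with probability at most $1-\nu$. Therefore
$$Y_1\le\Phi(q_0)+\xi(1-\nu)+(q_0-5\theta)\nu+5\xi/\theta. \tag{7}$$

*Combining the estimates.* We have $\Phi(q)\ge\Phi(q_0)+\frac32p\xi/\theta$. There are three cases.

- If $\nu\ge\xi/\theta^2$, then (5) and (7) give $Y\le\Phi(q_0)+p\big(\xi+\xi/(2\theta)\big)\le\Phi(q)$.
- If $q_1>2\theta$, then $\xi>\frac32\theta$, and (5) gives $Y\le\Phi(q_0)+2p\le\Phi(q)$.
- Otherwise $\Phi(q_1)\le\Pi(q_1)$, and (5) gives
$$Y\le p\Pi(q_1)+(1-p)\Pi(q_0)+p(1-p)\xi^2/\theta^2=\Pi(q)=\Phi(q).\qquad\square$$

**Lemma 7.** *Suppose that a search succeeds with probability $a$ and selects each $v$ with probability at most $x_v\le1$. Let $T$ contain each $v$ independently with probability $x_v$, independently of the edges. Then $\Pr[T\to U]\ge a/102$.*

*Proof:* For fixed $S$, Lemma 6 with $\epsilon=1/2$ gives
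$$\sum_vx_v\Pr[v\to U,\ S\not\to U]\ge a-Z\ge a/2-50\Pr[S\to U].$$
Average over $S=T$. The term for $v$ is at most the probability that $v$ is the only member of $T$ that reaches $U$. So the left side is at most $\Pr[T\to U]$. □

For node sets $T$ and $C$, write $r(T,C)=\Pr[T\to_CU]$ and $d(T)=\Pr[T\to U,\ S\not\to U]$. Define
$$\Psi(r,d)=1+\big(r^{9/8}d^{-1/8}-r\big)^+,\qquad \Gamma(C)=\max_T\Psi\big(r(T,C),d(T)\big),$$
with $\Psi(0,0)=1$. The function $\Psi$ is convex, nondecreasing in $r$ and nonincreasing in $d$. For $r\le1$ and $0<c\le1$ it satisfies $\Psi(r,cd)\le c^{-1/8}\Psi(r,d)$.

The function $\Gamma$ is decreasing in $C$. It is finite at every possible cascade $C$ that misses $U$, because there $d(T)\ge\Pr[C(S)=C]\,r(T,C)$.

**Lemma 8.** *With $z=\Pr[S\not\to U]$, we have $\mathbb E[\Gamma(C(S));\,S\not\to U]\le\sqrt z$.*

*Proof:* We use induction on the number of edges, and may assume $z>0$. If no edge enters $U$ from outside, then $z=1$ and $\Gamma=1$.

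Otherwise choose $e$ as above. Let $\omega=\Pr_0[S\to w\mid S\not\to U]$ and $s=\sqrt{1-p\omega}$. Then $z_1=(1-\omega)z_0$ and $z=s^2z_0$.

Since $r_0(T,C)$ decreases in $C$, BHK gives $d_1(T)\ge(1-\omega)d_0(T)$. Hence
$$d=pd_1+(1-p)d_0\ge s^2d_0 .$$

Let $C$ be a cascade of $S$ in $G-e$ that misses $U$. If $w\notin C$, then $r=pr_1+(1-p)r_0$, and convexity gives $\Gamma\le p\Gamma_1+(1-p)\Gamma_0$. If $w\in C$, then $S\not\to U$ requires $e$ to be blocked. In that case $r=r_0$, so $\Gamma\le s^{-1/4}\Gamma_0$.

By BHK, the cascades containing $w$ account for at most an $\omega$ fraction of $\mathbb E_0[\Gamma_0;\,S\not\to U]$. With $m=p\sqrt{1-\omega}+1-p$, induction gives
$$\mathbb E[\Gamma;\,S\not\to U]\le\sqrt{z_0}\,\big[m+(1-p)\omega(s^{-1/4}-1)\big].$$

It remains to show that the bracket is at most $s$. We have
$$s^2-m^2=p(1-p)(1-\sqrt{1-\omega})^2\ge\frac{p(1-p)\omega^2}{(1+s)^2}.$$
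Dividing by $s+m\le2s$ and using $p\omega=1-s^2$, we obtain
$$s-m\ge(1-p)\omega\frac{1-s}{2s(1+s)}\ge(1-p)\omega\frac{1-s}{4s}\ge(1-p)\omega(s^{-1/4}-1).\qquad\square$$

**Theorem 5.** *On every network and for every $0<\alpha<1$,*
$$f(\pi^\alpha)\ge R\Big(\frac{\alpha}{1-\zeta}\Big)f(\pi^*),\qquad \zeta=\frac{(1-\alpha)^9}{102(1+50\alpha)^8}.$$

*Proof:* Fix a round. If $F=0$, then (2) and Lemma 2 give $B\Delta\ge F^*$. Assume $F>0$.

Given $C=C(S)$, draw $T$ by including each $v$ independently with probability $\Pr[v\in S^*\mid C]$. For a target $u\notin C$, the policy $\pi^*$ acts as a search in $G-C$, with the edges incident to $C$ serving as independent randomness. Lemma 7 and a union bound give
$$\mathbb E[r(T,C);\,u\notin C]\ge\frac{a_u-q_u}{102},\qquad \mathbb E[d(T);\,u\notin C]\le D_u .$$
Lemma 8 gives
$$\mathbb E\big[r^{9/8}d^{-1/8}-r;\,u\notin C\big]\le\sqrt{1-q_u}-(1-q_u)\le q_u/2 .$$

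Let $L=\sum_{u\notin O}\mathbb E[r;\,u\notin C]$ and $D=\sum_{u\notin O}D_u$. Hölder's inequality gives $L^9\le(L+F/2)^8D$. Put $X=\big(\sum_{u\notin O}a_u-F\big)^+$, so that $L\ge X/102$. Then
$$D\ge\chi(X),\qquad\text{where }\chi(X)=\frac{X^9}{102(X+51F)^8}.$$

The function $X-\chi(X)$ is increasing, since $\chi'\le1/102$. By (1), $X\le F(1-\alpha)/\alpha$. Therefore
$$\sum_{u\notin O}a_u-D\le F+X-\chi(X)\le F(1-\zeta)/\alpha .$$
Adding $a_u\le D_u$ for $u\in O$ and using (2), we get $B\Delta\ge F^*-F(1-\zeta)/\alpha$. Lemma 1 completes the proof. □

**Implications of our results.** The bound $R(\alpha)$ is not tight for any $0<\alpha<1$, even on general networks. For $1/2\le\alpha<1$, Theorem 2 limits how much any analysis of this policy can add. At $\alpha=1/2$ the general ratio lies between 0.432 and 0.454. Since $\delta(\alpha)\le(1-\alpha)^2$, the general ratio is $R(\alpha)+O((1-\alpha)^2)$ as $\alpha\to1$.

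## 8. Conclusion

We improved the uniform-cost guarantee of α-Greedy for every $0<\alpha<1$. On unique-path networks we found its exact ratio for $1/2\le\alpha<1$. On that class we also found, for each fixed $\alpha<1$, the order of the number of seeds it needs to approach the adaptive optimum. Two questions remain open: the exact ratio for small $\alpha$, and whether Theorem 1 holds on all directed networks.
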